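\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\I}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\Gs}{\mathcal G_{\Delta,\Delta}^{\sigma}}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}

\title{The Hard-Core Model on Bipartite Spectral Expanders:\\ A Short Proof for All Fugacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Narang and Perkins proved that, for large $\Delta$, the hard-core model on a $\Delta$-regular bipartite graph has an FPRAS and an efficient approximate sampler at every fugacity if the biadjacency matrix $M_G$ has second singular value at most $c(\Delta^2/\log(\e\Delta))^{1/3}$. We give a short, self-contained proof, which needs only the weaker bound
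\[
\sigma_2(M_G)\le \frac{\Delta}{1000\log\Delta}.
\]

Outside a negligible set, we write the hard-core weight as the pointwise maximum of polynomially many simpler weights. All of these satisfy the same spectral-gap criterion, and rejection sampling combines them. At moderate fugacity they are the quadratic tilts of Narang and Perkins. At high fugacity they are two polymer models, which we analyze by one greedy container step. The proof does not use the Hadas--Peled theorem, the cluster expansion, Gaussian mixtures or simulated annealing.
\end{abstract}

\section{Introduction}

Write $\I(G)$ for the family of independent sets of a graph $G=(V,E)$. The hard-core measure at fugacity $\lambda>0$ and its partition function are
\[
\mu_{G,\lambda}(I)=\frac{\lambda^{|I|}}{Z_G(\lambda)},
\qquad
Z_G(\lambda)=\sum_{I\in\I(G)}\lambda^{|I|}.
\]
Given $\varepsilon\in(0,1)$, an \emph{FPRAS} returns, with probability at least $3/4$, a number within a factor $1\pm\varepsilon$ of $Z_G(\lambda)$. An \emph{efficient approximate sampler} returns an independent set whose law is at total variation distance less than $\varepsilon$ from $\mu_{G,\lambda}$. Both must take time polynomial in $|V|$ and $1/\varepsilon$.

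On graphs of maximum degree $\Delta$, such algorithms exist below the tree uniqueness threshold $\lambda_c(\Delta)\sim\e/\Delta$ \cite{Weitz}. Above it they do not exist unless $\mathbf{NP}=\mathbf{RP}$ \cite{Sly,SlySun,GSV}. For bipartite graphs above the threshold, approximate counting is as hard as $\#\mathbf{BIS}$ \cite{Cai}, whose complexity is open \cite{DGGJ}.

Expansion makes the bipartite problem easier. Jenssen, Keevash and Perkins \cite{JKP}, building on \cite{HPR}, used polymer models to treat expanders at high fugacity. For random regular bipartite graphs of large degree, polymer methods reach down to $\lambda$ of order $\log\Delta/\Delta$ \cite{CGSV}, and Kocurek, Oveis Gharan and Tjowasi \cite{KOT} covered the remaining fugacities. Narang and Perkins \cite{NP} then replaced randomness by a spectral hypothesis that can be checked on the input. Later work treats random regular bipartite graphs of every degree \cite{GS}, and certain graphs of low threshold rank at large fugacity \cite{Narang}. To our knowledge, \cite{NP} contains the only earlier proof of an all-fugacity theorem under a spectral hypothesis.

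We keep the notation of \cite{NP}. The class $\Gs$ consists of the $\Delta$-regular bipartite graphs $G$, with sides $L,R$ of a common size $n$, whose biadjacency matrix satisfies $\sigma_2(M_G)\le\sigma$. As in \cite{NP}, the degree is fixed, and the polynomial bounding the running time may depend on it. Logarithms are natural. We prove the following.

\begin{theorem}\label{thm:all}
Fix $\Delta\ge5000$ and
\[
\sigma\le\frac{\Delta}{1000\log\Delta}.
\]
For every $\lambda>0$, the hard-core model on graphs in $\Gs$ has an FPRAS and an efficient approximate sampler.
\end{theorem}

Since $\log^2\Delta\le\Delta$, we have $(\Delta^2/\log(\e\Delta))^{1/3}\le\Delta/\log\Delta$. So Theorem~\ref{thm:all} contains the main theorem of Narang and Perkins \cite[Theorem~1.1]{NP}, which assumes $\Delta\ge\Delta_0$ and $\sigma\le c(\Delta^2/\log(\e\Delta))^{1/3}$. One may take $c=1/1000$ and $\Delta_0=5000$.

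We retain their division into two ranges of fugacity. The first statement is \cite[Theorem~1.2]{NP}, for which we give a shorter proof.

\begin{theorem}\label{thm:moderate}
Fix $\Delta\ge3$, $\sigma>0$ and $\xi\in(0,1)$. If $0<\lambda\le(1-\xi)/\sigma$, the hard-core model on graphs in $\Gs$ has an FPRAS and an efficient approximate sampler.
\end{theorem}

\begin{theorem}\label{thm:high}
Fix $\Delta\ge3$ and $\sigma\le\Delta/9$. If
\begin{equation}\label{eq:high}
\log(1+\lambda)\ge\frac{216\log\Delta}{\Delta},
\end{equation}
the hard-core model on graphs in $\Gs$ has an FPRAS and an efficient approximate sampler.
\end{theorem}

For these $\sigma$, the high-fugacity result \cite[Theorem~1.3]{NP} requires $\log(1+\lambda)$ to be at least of order $(\sigma/\Delta)^2\log\Delta$. Condition \eqref{eq:high} does not involve $\sigma$, and this explains the larger range in Theorem~\ref{thm:all}. Their high-fugacity result also counts deterministically and allows every $\sigma<\Delta$. We do not reprove these two features, which the all-fugacity theorem does not need.

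\subsection{Quadratic Localization Without a Mixture}

Let $m(I)=|I\cap L|-|I\cap R|$ and $q=1-\Delta/n$. Narang and Perkins discovered that a quadratic penalty on $m(I)$ cancels the top singular direction of $M_G$ in the mixing criterion of Chen, Chen, Chen, Yin and Zhang \cite{CCCYZ}. We keep this idea, and Lemma~\ref{lem:tilt} is their calculation. We apply it to the weights
\[
\nu_k(I)=\lambda^{|I|}q^{\binom{m(I)-k}{2}},\qquad -n\le k\le n.
\]

In \cite{NP}, the hard-core measure is recovered as an infinite discrete Gaussian mixture of such weights. The mixture is then truncated, and its terms are estimated by annealing. We use only the observation that
\[
\lambda^{|I|}=\max_{|k|\le n}\nu_k(I).
\]
A pointwise maximum of weights can be counted and sampled in the same way as a union of sets, by the rejection method of Karp, Luby and Madras \cite{KLM}. This gives one algorithm for both ranges of fugacity (Lemma~\ref{lem:max}). Narang \cite{Narang} has used the same rejection rule for overlapping polymer models.

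\subsection{Fingerprints and Polymer Models at High Fugacity}

The larger saving is at high fugacity. There the proof in \cite{NP} uses the two polymer models of \cite{JKP} and has three parts.
\begin{enumerate}
\item The weight missed by both models is bounded by the long-range order theorem of Hadas and Peled \cite{HP}. Its hypotheses are checked through return probabilities and Cheeger's inequality.
\item The weight counted by both models is bounded by an entropy estimate.
\item The Koteck\'y--Preiss condition is checked, and the cluster-expansion algorithms of \cite{JKP} are invoked.
\end{enumerate}
Rejection makes the second part unnecessary. The cluster expansion is also unnecessary, because the polymer models satisfy the mixing criterion already used at moderate fugacity.

Two estimates remain, and one device gives both. Call a subset $F$ of one side a \emph{fingerprint} if $|N(F)|\ge\Delta|F|/6$. Fingerprints have at most $6n/\Delta$ vertices, so there are few of them. A union bound over pairs of fingerprints replaces the Hadas--Peled theorem (Lemma~\ref{lem:order}). Next, if $F$ is a maximal fingerprint in a polymer, every vertex of the polymer has most of its neighbors in $N(F)$. The spectral bound allows only $|N(F)|/2$ such vertices, and this makes the polymer weights summable (Lemma~\ref{lem:decay}).

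The greedy choice of $F$ is Sapozhenko's container construction \cite{Sap}; see also Kleitman and Winston \cite{KW}. Containers were combined with polymer algorithms in \cite{JPP,JMP}, under vertex expansion and for $\lambda$ down to $\Delta^{-1/2}$ up to logarithmic factors. Our observation is that under a spectral hypothesis one greedy step suffices, and that it reaches $\lambda$ of order $\log\Delta/\Delta$.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} proves the tools we need, including the mixing criterion. We quote only Chebyshev's inequality and the standard bound on mixing in terms of the spectral gap. Theorem~\ref{thm:moderate} is proved in Section~\ref{sec:moderate} and Theorem~\ref{thm:high} in Section~\ref{sec:high}. Subsection~\ref{sec:match} deduces Theorem~\ref{thm:all}.

\section{Preliminaries}\label{sec:prelim}

From now on $G\in\Gs$, and we abbreviate $M=M_G$, $\mu=\mu_{G,\lambda}$ and $Z=Z_G(\lambda)$. The set of neighbors of $S$ in $G$ is $N(S)$. We write $S+v$ and $S-v$ for adding and deleting an element, and $Z(\nu)$ for the total mass of a nonnegative weight $\nu$. Arithmetic operations and biased coin flips have unit cost. For rational $\lambda$, all our weights are rationals of polynomial length.

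\subsection{Spectral graph theory}

Let $J$ be the all-ones matrix and put $M_\perp=M-(\Delta/n)J$. By regularity, the constant vectors are top singular vectors of $M$, with singular value $\Delta$. Hence $\|M_\perp\|_{\mathrm{op}}=\sigma_2(M)\le\sigma$.

\begin{lemma}\label{lem:spectral}
Suppose that $\sigma\le\Delta/9$. If $T$ lies in one side of $G$ and $|T|\le2n/3$, then
\[
C(T):=\{u:\ |N(u)\cap T|\ge5\Delta/6\}
\]
has at most $|T|/2$ elements.
\end{lemma}

\begin{proof}
By symmetry, assume that $T\subseteq R$. Each $u\in C(T)$ satisfies
\[
(M_\perp\one_T)(u)=|N(u)\cap T|-\Delta|T|/n\ge\Delta/6.
\]
Therefore $|C(T)|\Delta^2/36\le\|M_\perp\one_T\|_2^2\le|T|\Delta^2/81$.
\end{proof}

\subsection{Glauber dynamics and a mixing criterion}

Let $X$ be a finite set. Let $W\colon2^X\to[0,\infty)$ have downward-closed support, with $W(\varnothing)>0$. For $S$ in the support, put
\[
r_S(v)=\frac{W(S+v)}{W(S)}\quad(v\notin S),\qquad r_S(v)=0\quad(v\in S).
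\]
Let $U_S=\{v:r_S(v)>0\}$, and for $x\in\mathbb R^{U_S}$ define
\[
Q_S(x)=\sum_{u,v\in U_S}r_S(u)\bigl(r_{S+u}(v)-r_S(v)\bigr)x_ux_v .
\]
The coefficients are symmetric, since $r_S(u)r_{S+u}(v)=W(S+u+v)/W(S)$ for $u\ne v$.

Condition \eqref{eq:criterion} below is the criterion of \cite[Theorem~1.9]{CCCYZ}. G\"obel, Jenssen, Michelen, Pappik, Perkins and Schiller \cite{GJMPPS} derived it by the Bochner method of \cite{BCDP,KKO}. We include a version of that argument, followed by the usual reduction from counting to sampling \cite{JVV}.

\begin{proposition}\label{prop:gap}
Let $B\ge1$ and $\delta\in(0,1)$. Suppose that $r_S(v)\le B$ and
\begin{equation}\label{eq:criterion}
Q_S(x)\le(1-\delta)\sum_{v\in U_S}r_S(v)x_v^2
\end{equation}
for all $S$ in the support and all $v$ and $x$. Given $W(\varnothing)$ and $\eta\in(0,1)$, one can
\begin{enumerate}
\item[(a)] sample from $W/Z(W)$ with total variation error at most $\eta$, and
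\item[(b)] estimate $Z(W)$ within a factor $1\pm\eta$, with failure probability at most $\eta$,
\end{enumerate}
using $\operatorname{poly}(|X|,B,1/\delta,1/\eta)$ operations and evaluations of the ratios $r_S(v)$.
\end{proposition}

\begin{proof}
Consider the chain that, in state $S$, adds each $v$ at rate $r_S(v)$ and deletes each element of $S$ at rate $1$. It is irreducible on the support and reversible for $\pi=W/Z(W)$. Write $\partial_vf(S)=f(S+v)-f(S)$. The generator is $\cL f=g_+-g_-$, where
\[
g_+(S)=\sum_{v\in U_S}r_S(v)\,\partial_vf(S),\qquad
g_-(S)=\sum_{v\in S}\partial_vf(S-v),
\]
and the Dirichlet form is
\[
\cE(f)=-\E_\pi[f\cL f]=\sum_S\pi(S)\sum_{v\in U_S}r_S(v)\bigl(\partial_vf(S)\bigr)^2.
\]

Let $\sum'$ run over the triples $(S,u,v)$ in which $u,v$ are distinct elements outside $S$ and $W(S+u+v)>0$. Inside sums, abbreviate $x_v=\partial_vf(S)$ and
\[
h=\partial_uf(S+v)-x_u=\partial_vf(S+u)-x_v.
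\]
Expand the three products below. In each term, let $S$ be the current state with the elements chosen in the factors $g_-$ removed. This gives
\begin{align*}
\E_\pi[g_+^2]&=\sum_S\pi(S)\sum_{u,v\in U_S}r_S(u)r_S(v)x_ux_v,\\
2\E_\pi[g_+g_-]&={\sum}'\pi(S+u+v)\bigl[(x_u+h)x_v+x_u(x_v+h)\bigr],\\
\E_\pi[g_-^2]&=\cE(f)+{\sum}'\pi(S+u+v)(x_u+h)(x_v+h).
\end{align*}
The second line has been symmetrized in $u$ and $v$, and $\cE(f)$ in the third comes from the diagonal terms. We have
\[
(x_u+h)(x_v+h)-(x_u+h)x_v-x_u(x_v+h)=h^2-x_ux_v
\]
and $\pi(S+u+v)=\pi(S)r_S(u)r_{S+u}(v)$. Hence, by \eqref{eq:criterion},
\[
\E_\pi[(\cL f)^2]=\cE(f)+{\sum}'\pi(S+u+v)h^2-\sum_S\pi(S)Q_S(x)\ \ge\ \delta\,\cE(f).
\]
Taking $f$ to be an eigenfunction shows that every nonzero eigenvalue of $-\cL$ is at least $\delta$.

(a) The matrix $\Id+\cL/(2B|X|)$ defines a lazy reversible chain with spectral gap $\kappa\ge\delta/(2B|X|)$. After $t$ steps from $\varnothing$, its total variation distance from $\pi$ is at most $\pi(\varnothing)^{-1/2}\e^{-\kappa t}$ \cite[Proposition~3]{DS}. Since $W(S)\le B^{|S|}W(\varnothing)$, we have $\pi(\varnothing)\ge(1+B)^{-|X|}$. So polynomially many steps suffice.

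(b) Write $X=\{v_1,\dots,v_s\}$, and let $W_i$ be the restriction of $W$ to subsets of $\{v_1,\dots,v_i\}$. It inherits the hypotheses, as one sees by setting the other coordinates of $x$ to zero. The ratio $p_i=Z(W_{i-1})/Z(W_i)\ge1/(1+B)$ is the probability that a sample from $W_i/Z(W_i)$ omits $v_i$. By (a) and Chebyshev's inequality, polynomially many samples estimate $p_i$ within a factor $1\pm\eta/(4s)$, with failure probability at most $\eta/s$. Substitute these estimates in $Z(W)=W(\varnothing)/(p_1\cdots p_s)$.
\end{proof}

\subsection{Polymer models}

A polymer model is a finite set $X$ of \emph{polymers} $\gamma$, with sizes $|\gamma|>0$, weights $w(\gamma)>0$, and a reflexive symmetric \emph{incompatibility} relation $\nsim$. For $\Gamma\subseteq X$, set $W(\Gamma)=\prod_{\gamma\in\Gamma}w(\gamma)$ if no two distinct members of $\Gamma$ are incompatible, and $W(\Gamma)=0$ otherwise. The hypothesis of the next lemma is the polymer mixing condition of \cite{CGGPSV}; see also \cite{FFG}.

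\begin{lemma}\label{lem:polymer}
If $\sum_{\gamma'\nsim\gamma}w(\gamma')|\gamma'|\le|\gamma|/2$ for every $\gamma\in X$, then $W$ satisfies the hypotheses of Proposition~\ref{prop:gap} with $B=1$ and $\delta=1/2$.
\end{lemma}

\begin{proof}
For $\gamma\in U_\Gamma$ we have $r_\Gamma(\gamma)=w(\gamma)$, which is at most $1/2$ because $\gamma\nsim\gamma$. Use the inequality
\[
2|x_\gamma x_{\gamma'}|\le\frac{|\gamma'|}{|\gamma|}x_\gamma^2+\frac{|\gamma|}{|\gamma'|}x_{\gamma'}^2
\]
and sum over ordered incompatible pairs in $U_\Gamma$ to get
\[
Q_\Gamma(x)=-\sum_{\gamma\nsim\gamma'}w(\gamma)w(\gamma')x_\gamma x_{\gamma'}
\le\sum_{\gamma\nsim\gamma'}w(\gamma)w(\gamma')\frac{|\gamma'|}{|\gamma|}x_\gamma^2
\le\frac12\sum_{\gamma\in U_\Gamma}w(\gamma)x_\gamma^2.\qedhere
\]
\end{proof}

We also need a crude count of connected sets. In a graph of maximum degree at most $D\ge1$, a connected set of $t$ vertices containing $v$ is the range of a walk of length $2(t-1)$ from $v$, obtained by going around a spanning tree. So there are at most $D^{2t}$ such sets, and listing the walks lists them all.

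\subsection{Counting and sampling from a maximum of weights}

Consider a weight that may depend on the input $(G,\varepsilon)$. Call it \emph{tractable} if tasks (a) and (b) of Proposition~\ref{prop:gap} can be performed for it in time $\operatorname{poly}(n,1/\varepsilon,1/\eta)$. For a list of weights, one algorithm and one polynomial must serve for the whole list.

\begin{lemma}\label{lem:max}
Let $\nu_1,\dots,\nu_K$ be tractable weights on $\I(G)$ that can be evaluated in polynomial time and satisfy $\nu_k(I)\le\lambda^{|I|}$. Call $I$ \emph{covered} if $\nu_k(I)=\lambda^{|I|}$ for some $k$. If the covered sets have $\mu$-measure at least $1-\varepsilon/2$, then the guarantees of an FPRAS and of an efficient approximate sampler can be met in time $\operatorname{poly}(n,K,1/\varepsilon)$.
\end{lemma}

\begin{proof}
Let $Z_*\in[(1-\varepsilon/2)Z,Z]$ be the hard-core weight of the covered sets, and let $Y=\sum_kZ(\nu_k)\le KZ$. An ideal \emph{trial} has three steps.
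\begin{enumerate}
\item Choose $k$ with probability $Z(\nu_k)/Y$.
\item Draw $I$ from $\nu_k/Z(\nu_k)$.
\item Accept if $k$ is the least index $j$ with $\nu_j(I)=\lambda^{|I|}$.
\end{enumerate}
Each covered $I$ is drawn and accepted with probability $\lambda^{|I|}/Y$, and no other set is accepted. So a trial accepts with probability $p=Z_*/Y\ge1/(2K)$. An accepted set has law $\mu(\,\cdot\mid\text{covered})$, which is within $\varepsilon/2$ of $\mu$.

Run $\ell=\lceil2048K/\varepsilon^3\rceil$ independent trials, and let $\widehat p$ be the fraction that accept. By Chebyshev's inequality, $|\widehat p-p|\le\varepsilon p/8$ except with probability at most $64/(\varepsilon^2p\ell)\le\varepsilon/16$. When this bound holds, some trial accepts.

The actual algorithm takes $\eta=\varepsilon/(64\ell)$, estimates each $Z(\nu_k)$ once, and uses approximate samples in step~2. Let $\widehat Y$ be the sum of the estimates. If all of them are accurate, each trial is within total variation distance $2\eta+\eta$ of an ideal one. Thus, except with probability at most $K\eta+3\ell\eta\le\varepsilon/16$, we have $|\widehat Y-Y|\le\eta Y$ and the run agrees with a coupled ideal run.

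For counting, return $\widehat p\,\widehat Y$. With probability at least $1-\varepsilon/8$, this is within a factor $1\pm\varepsilon/4$ of $Z_*$, and hence within a factor $1\pm\varepsilon$ of $Z$. For sampling, return the first accepted set, or $\varnothing$ if there is none. The total variation error is at most $\varepsilon/2+\varepsilon/8$.
\end{proof}

\section{Proof of Theorem \ref{thm:moderate}}\label{sec:moderate}

Graphs with $n<\Delta/\xi$ have bounded size and are handled by enumeration. We may therefore assume that $q=1-\Delta/n$ lies in $[1-\xi,1)$.

\subsection{Quadratically localized weights}

Recall that $m(I)=|I\cap L|-|I\cap R|$. For an integer $d$, write $\binom d2=d(d-1)/2$, which is nonnegative. For integers $|k|\le n$, let
\[
\nu_k(I)=\lambda^{|I|}q^{\binom{m(I)-k}{2}}\qquad(I\in\I(G)),
\]
and let $\nu_k$ vanish on all other subsets of $V$.

\begin{lemma}\label{lem:tilt}
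If $\lambda\sigma\le1-\xi$, then each $\nu_k$ satisfies the hypotheses of Proposition~\ref{prop:gap} with $B=1+\lambda\e^{2\Delta/(1-\xi)}$ and $\delta=1-\sqrt{1-\xi}$.
\end{lemma}

\begin{proof}
Fix $S\in\I(G)$ and put $d=m(S)-k$. On $U_S\cap L$ and $U_S\cap R$, the ratio $r_S$ takes the respective values
\[
r_L=\lambda q^{d},\qquad r_R=\lambda q^{1-d},\qquad\text{so that}\qquad r_Lr_R=\lambda^2q.
\]
Both are at most $\lambda q^{-2n}\le B$, since $|d|\le2n$ and $q^{-1}=1+\Delta/(nq)\le\e^{\Delta/(nq)}$.

Adding $u\in U_S$ multiplies the ratio of every other vertex on the same side by $q$. The two diagonal blocks of $Q_S$ are therefore
\[
-r_L^2\bigl((1-q)J+q\,\Id\bigr)\qquad\text{and}\qquad-r_R^2\bigl((1-q)J+q\,\Id\bigr),
\]
and both are negative semidefinite. For $u\in U_S\cap L$ and $v\in U_S\cap R$, we have $r_{S+u}(v)=(1-M_{uv})r_R/q$. The corresponding entry of $Q_S$ is
\[
r_Lr_R\Bigl(\frac{1-M_{uv}}q-1\Bigr)=\lambda^2(1-q-M_{uv})=-\lambda^2(M_\perp)_{uv}.
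\]
Split $x$ into its parts $y\in\mathbb R^L$ and $z\in\mathbb R^R$, extended by zero outside $U_S$. Then
\[
Q_S(x)\le-2\lambda^2y^{\mathsf T}M_\perp z\le2\lambda^2\sigma\|y\|_2\|z\|_2
\le\frac{\lambda\sigma}{\sqrt q}\bigl(r_L\|y\|_2^2+r_R\|z\|_2^2\bigr),
\]
where the last step is the arithmetic--geometric mean inequality. Finally, $\lambda\sigma/\sqrt q\le\sqrt{1-\xi}$.
\end{proof}

\subsection{The algorithms}

\begin{proof}[Proof of Theorem \ref{thm:moderate}]
By Lemma~\ref{lem:tilt} and Proposition~\ref{prop:gap}, the $2n+1$ weights $\nu_k$ are tractable. They satisfy $\nu_k(I)\le\lambda^{|I|}$, with equality at $k=m(I)$. So every independent set is covered, and Lemma~\ref{lem:max} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:high}}\label{sec:high}

Until Subsection~\ref{sec:match}, we assume that $\Delta\ge3$, that $\sigma\le\Delta/9$, and that \eqref{eq:high} holds. The last condition says that $(1+\lambda)^\Delta\ge\Delta^{216}$.

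\subsection{Long-range order from a union bound}

\begin{definition}
A subset $F$ of one side of $G$ is a \emph{fingerprint} if $|N(F)|\ge\Delta|F|/6$. A subset of one side is \emph{wide} if it contains a fingerprint $F$ with $|N(F)|>2n/3$, and \emph{narrow} otherwise.
\end{definition}

Every singleton is a fingerprint, and every subset of a narrow set is narrow.

\begin{lemma}\label{lem:order}
For $I\sim\mu$, the probability that $I\cap L$ and $I\cap R$ are both wide is at most $\e^{-n/\Delta}$.
\end{lemma}

\begin{proof}
A fingerprint has at most $6n/\Delta$ vertices. So the number of fingerprints on each side is at most
\[
\sum_{F\subseteq L}\Delta^{6n/\Delta-|F|}=\Delta^{6n/\Delta}(1+1/\Delta)^n\le\Delta^{7n/\Delta}.
\]
Fix fingerprints $F\subseteq L$ and $F'\subseteq R$, each with more than $2n/3$ neighbors. An independent set containing both lies in $V\setminus(N(F)\cup N(F'))$, which has fewer than $2n/3$ vertices. Such sets thus have total weight at most $(1+\lambda)^{2n/3}$. The subsets of $L$ give $Z\ge(1+\lambda)^n$, so the probability in question is at most
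\[
\Delta^{14n/\Delta}(1+\lambda)^{-n/3}\le\Delta^{(14-72)n/\Delta}\le\e^{-n/\Delta}.\qedhere
\]
\end{proof}

\subsection{Summing the polymer weights}

Let $H$ be the graph on $V$ that joins two vertices when they have a common neighbor in $G$. Its maximum degree is at most $\Delta^2$. Call a nonempty set \emph{linked} if it is connected in $H$; such a set lies in one side of $G$. The \emph{components} of a set are its maximal linked subsets. For $S$ contained in one side, put
\[
w(S)=\lambda^{|S|}(1+\lambda)^{-|N(S)|}.
\]
Distinct components have disjoint neighborhoods, so $w$ is multiplicative over components. For $S\subseteq L$, summing over the subsets of $R\setminus N(S)$ gives
\begin{equation}\label{eq:marginal}
\sum_{I\in\I(G):\ I\cap L=S}\lambda^{|I|}=(1+\lambda)^nw(S),
\end{equation}
and the same holds with the sides exchanged.

\begin{lemma}\label{lem:decay}
For every vertex $v$,
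\[
\sum_{\substack{\gamma\ni v\\ \gamma\text{ narrow and linked}}}w(\gamma)\,\e^{|\gamma|/\Delta}\le\Delta^{-4}.
\]
\end{lemma}

\begin{proof}
To each $\gamma$ in the sum assign a fingerprint $F$ that is inclusion-maximal subject to $v\in F\subseteq\gamma$. Every $u\in\gamma$ has fewer than $\Delta/6$ neighbors outside $N(F)$, since otherwise $F+u$ would be a larger fingerprint. Also $|N(F)|\le2n/3$, because $\gamma$ is narrow. By Lemma~\ref{lem:spectral}, the set $C=C(N(F))$ satisfies
\[
F\subseteq\gamma\subseteq C,\qquad |C|\le|N(F)|/2\le\Delta|F|.
\]
Consequently the sets $\gamma$ assigned to one fingerprint $F$ of size $t$ contribute at most
\[
\e^{t}\sum_{\gamma\subseteq C}\lambda^{|\gamma|}(1+\lambda)^{-|N(F)|}
=\e^t(1+\lambda)^{|C|-|N(F)|}
\le\e^t(1+\lambda)^{-\Delta t/12}\le\Delta^{-17t}.
\]

It remains to count the fingerprints that occur. Each vertex of $\gamma$ has a neighbor in $N(F)$, so it is within distance $2$ of $F$ in $G$. Given an $H$-path in $\gamma$ between two vertices of $F$, replace each of its vertices by a nearest vertex of $F$. This shows that $F$ is connected in the graph joining vertices on the same side at $G$-distance at most $6$. That graph has maximum degree at most $\Delta^6$, the number of walks of length $6$ from a vertex. So at most $\Delta^{12t}$ fingerprints of size $t$ occur, and the sum is at most $\sum_{t\ge1}\Delta^{-5t}\le\Delta^{-4}$.
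\end{proof}

\subsection{Covering the hard-core model by two polymer models}

Put $b=\lceil\Delta\log(4n/\varepsilon)\rceil$. If $n<2\Delta b$, then $4^n=(n/\varepsilon)^{O(\Delta^2)}$, and we count and sample by enumeration. Assume from now on that $n\ge2\Delta b$. Call a subset of one side \emph{admissible} if each of its components has at most $b$ vertices.

\begin{lemma}\label{lem:cover}
For $I\sim\mu$, at least one of $I\cap L$ and $I\cap R$ is admissible with probability at least $1-\varepsilon/2$.
\end{lemma}

\begin{proof}
Fix a linked set $\gamma\subseteq L$. On the sets $S\subseteq L$ that have $\gamma$ as a component, the map $S\mapsto S\setminus\gamma$ is injective and $w(S)=w(\gamma)w(S\setminus\gamma)$. By \eqref{eq:marginal}, $\gamma$ is therefore a component of $I\cap L$ with probability at most $w(\gamma)$. The same holds in $R$.

If neither side of $I$ is admissible, then either both sides are wide, or some side has a narrow component with more than $b$ vertices. By Lemmas~\ref{lem:order} and~\ref{lem:decay}, this has probability at most
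\[
\e^{-n/\Delta}+2n\Delta^{-4}\e^{-b/\Delta}\le2n\e^{-b/\Delta}\le\varepsilon/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
For $I\in\I(G)$, let $\nu_L(I)=\lambda^{|I|}$ if $I\cap L$ is admissible, and $\nu_L(I)=0$ otherwise. Define $\nu_R$ in the same way. By Lemmas~\ref{lem:cover} and~\ref{lem:max} and symmetry, it suffices to show that $\nu_L$ is tractable.

Take as polymers the linked subsets of $L$ with at most $b$ vertices, with weights $w$. Declare $\gamma\nsim\gamma'$ when $N(\gamma)\cap N(\gamma')\ne\varnothing$. There are at most $nb\Delta^{4b}$ polymers, and they can be listed in time polynomial in $n/\varepsilon$. Each has at most $\Delta b\le n/2$ neighbors and is therefore narrow. A polymer incompatible with $\gamma$ contains one of the at most $\Delta^2|\gamma|$ vertices of $N(N(\gamma))$. Since $|\gamma'|\le\Delta\e^{|\gamma'|/\Delta}$, Lemma~\ref{lem:decay} gives
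\[
\sum_{\gamma'\nsim\gamma}w(\gamma')|\gamma'|\le\Delta^2|\gamma|\cdot\Delta\cdot\Delta^{-4}\le|\gamma|/2.
\]
By Lemma~\ref{lem:polymer} and Proposition~\ref{prop:gap}, the weight $W$ of this polymer model is tractable.

Passing to components is a weight-preserving bijection from admissible subsets of $L$ to compatible families of polymers. So \eqref{eq:marginal} gives $Z(\nu_L)=(1+\lambda)^nZ(W)$. To sample from $\nu_L/Z(\nu_L)$, draw a family from $W/Z(W)$, let $S$ be its union, and add each vertex of $R\setminus N(S)$ independently with probability $\lambda/(1+\lambda)$. Hence $\nu_L$ is tractable.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}\label{sec:match}

\begin{proof}
The class $\Gs$ grows with $\sigma$, so we may take $\sigma=\Delta/(1000\log\Delta)$, which is less than $\Delta/9$. Put
\[
\lambda_0=\frac1{2\sigma}=\frac{500\log\Delta}{\Delta},
\]
and note that $\lambda_0\le1$ for $\Delta\ge5000$. If $\lambda\le\lambda_0$, apply Theorem~\ref{thm:moderate} with $\xi=1/2$. If $\lambda>\lambda_0$, then $\log(1+\lambda)\ge\lambda_0/2=250\log\Delta/\Delta$, and Theorem~\ref{thm:high} applies.
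\end{proof}

\end{document}
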